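# Identifying near-optimal decisions with barely more sampling points than parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit whose mean reward is linear in f ≥ 2 unknown parameters. With probability 1−δ, the learner must return a set that contains every optimal decision and only ε-optimal ones. It may sample at most m = f+k−1 distinct decisions, where 1 ≤ k ≤ f. We take the noise to be Gaussian with variance σ², assume ε ≤ σ and δ ≤ 1/20, and count samples in units of σ²/ε². The volumetric-spanner analysis of Bhat and Amballa gives a sample complexity of order (f²/k)(f + ln(1/δ)).

We determine two worst-case rates up to absolute constants. For univariate polynomial rewards on compact subsets of the line, the rate is (f²/k) ln(k/δ), even if the m decisions are chosen adaptively. For general features sampled at m maximal-volume points, it is f² ln²(2f/k) + (f²/k) ln(1/δ). For general features, no other choice of m decisions improves the latter worst-case rate by more than a factor of order ln²(2f/k). In particular, with f sampling points and constant δ, the bound f³ falls to f² ln² f and cannot fall below f².

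## 1 INTRODUCTION

Trying a new decision may require a new prototype or a new posted price, while repeating an old one is cheap. A linear model with f parameters can be fitted from f distinct decisions. We ask how many noisy samples are needed when only f decisions, or a few more, may be tried.

The question arises from the VSBAI algorithm of Bhat and Amballa [2022]. It repeatedly samples the points of an (L,m)-volumetric spanner and returns a superlevel set of the least-squares fit. Its sample complexity bound has order

$$mL^2\,(f+\ln(1/\delta))\,\sigma^2/\varepsilon^2. \tag{1}$$

For polynomials on an interval, their Proposition 5.1 supplies a spanner with m = f and L = 1. In general, f points guarantee only L² = f, as the unit vectors together with their sum show. The bound (1) is then cubic in f.

Barycentric and volumetric spanners are due to Awerbuch and Kleinberg [2008] and Hazan and Karnin [2016]. Maximizing a determinant over m = f+k−1 points gives L² ≤ f/k [Mikhalev and Oseledets, 2018]; see also Bhaskara et al. [2023]. With no limit on the number of distinct decisions, designs based on Gaussian width need at most order f² + f ln(1/δ) samples [Katz-Samuels et al., 2020, Maiti et al., 2026], and the term f² is necessary [Shamir, 2015]. Spectral sparsification [Batson et al., 2012] reduces such designs to m > f points, but loses a factor of order (f/k)². Designs with few points have also been studied for mean-squared error [Dereziński et al., 2019] and for recovery of functions from exact values [Chkifa and Dolbeault, 2023, Krieg et al., 2024, Neumayer and Ullrich, 2026].

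We show how far (1) can be improved for nearly minimal spanners. The table lists worst-case rates under the assumptions of Section 2, in units of σ²/ε².

| Setting | Lower bound | Upper bound |
|---|---|---|
| Polynomials on compact subsets of ℝ, any m decisions | (f²/k) ln(k/δ) | the same |
| Any features, m maximal-volume points | f² ln²(2f/k) + (f²/k) ln(1/δ) | the same |
| Any features, any m decisions | f² + (f²/k) ln(1/δ) | as in the second row |

Thus the factor f/k must multiply the confidence term of (1). This is already so for univariate polynomials, once the decision set need not be an interval. On the dimension term, the same factor can be replaced by its squared logarithm. The third row is tight when k is proportional to f or when ln(1/δ) ≥ k ln²(2f/k). We do not close its gap in the other cases.

Several ingredients come from earlier work. Our eigenvalue estimate adapts the Cauchy–Binet argument of Matoušek et al. [2020], whose bound on factorization norms also yields the case m = f of our general width estimate. Haar-type matrices with small minors appear in the discrepancy examples of Li and Nikolov [2024]. The polynomial upper bound combines the reduction of de la Garza [1954] with the packing argument of Dudley [1978]. The lower bounds use change of measure [Kaufmann et al., 2016] and Assouad's method.

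## 2 PROBLEM SETUP

A model consists of a compact decision set 𝒟 and a continuous map φ: 𝒟 → ℝ^f whose image spans ℝ^f. For an unknown μ ∈ ℝ^f, sampling s_t produces y_t = g_μ(s_t) + η_t, where g_μ(s) = μᵀφ(s). A *polynomial model* has 𝒟 ⊂ ℝ and φ(s) = (1, s, …, s^{f−1}).

**Assumption 1.** The η_t are independent, and E exp(λη_t) ≤ exp(λ²σ²/2) for all real λ.

**Assumption 2.** The η_t are independent N(0,σ²) variables.

An algorithm samples adaptively, possibly at random, stops at a time τ, and outputs a set ℱ ⊆ 𝒟. Let O_ε(μ) = {s : g_μ(s) ≥ max g_μ − ε}. Following Bhat and Amballa [2022], call the algorithm *(ε,δ)-PAC* if, for every μ, it stops almost surely and

$$P\big(\arg\max g_\mu\subseteq\mathcal F\subseteq O_\varepsilon(\mu)\big)\ge1-\delta .$$

An *m-point algorithm* samples at most m distinct decisions along every history. These decisions may depend on the observations. Points p_1, …, p_m ∈ 𝒟, with repetitions allowed, are *maximal-volume points* if they maximize det Σ_i φ(p_i)φ(p_i)ᵀ.

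Under Assumption 2, let N_m be the infimum of sup_μ E τ over m-point (ε,δ)-PAC algorithms. Let N_m^vol be the corresponding infimum over algorithms that sample only from one fixed system of m maximal-volume points. Clearly N_m ≤ N_m^vol.

Throughout the paper,

$$f\ge2,\quad m=f+k-1,\quad 1\le k\le f,\quad 0<\varepsilon\le\sigma,\quad 0<\delta\le1/20 .$$

The letters c and C denote positive absolute constants that may change between occurrences. The symbol ≍ denotes equality up to such constants, and |x| is the Euclidean norm of a vector x.

## 3 LOWER BOUNDS ON SAMPLE COMPLEXITY

Our first result applies to every way of choosing the m decisions. It is proved in Appendix A.

**Theorem 3.1.** There is a polynomial model with a finite decision set, depending only on f, m and δ, for which

$$N_m\ge c\,\frac{\sigma^2}{\varepsilon^2}\,\frac{f^2}{k}\ln\frac k\delta .$$

The hard decision set consists of 2k tight clusters and has f+2k points. On each cluster, the rewards nearly satisfy one linear relation. The reward at an unsampled decision must be inferred from that relation, which adds up the noise of the entire cluster.

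The requirement to retain every maximizer matters here. Take m = f and δ ≥ 4/f, so that the hard set has at most f+2 points. A single ε-optimal decision can then be found with O(f ln(1/δ)σ²/ε²) samples. One draws f decisions at random, missing a fixed maximizer with probability at most δ/2, and runs median elimination [Even-Dar et al., 2006] on them. Theorem 3.1 shows that a PAC set costs a further factor of order f.

The next result, proved in Appendix B, concerns the dimension term. Its first part is the known hypercube bound, included for completeness.

**Theorem 3.2.**

1. For 𝒟 = {−1,1}^f and φ(s) = s, we have N_m ≥ σ²f²/(64ε²).
2. There is a model with a finite decision set, depending only on f and m, for which
$$N_m^{\rm vol}\ge c\,\frac{\sigma^2}{\varepsilon^2}\,f^2\ln^2\frac{2f}{k}.$$

The second part allows arbitrary adaptive allocation among the maximal-volume points, and arbitrary stopping and output rules.

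## 4 VSBAI WITH MAXIMAL-VOLUME POINTS

Fix maximal-volume points p_1, …, p_m. Let G be a standard Gaussian vector in ℝ^f, and put

$$A=\sum_i\phi(p_i)\phi(p_i)^T,\qquad x(s)=A^{-1/2}\phi(s),\qquad L=\sqrt{f/k},\qquad W=E\max_{s\in\mathcal D}|x(s)^TG| .$$

The first assertion below is the known spanner property. The second shows that the vectors x(s) can be long in only a few directions at once. The results of this section are proved in Appendix C.

**Proposition 4.1.**

1. |x(s)| ≤ L for all s ∈ 𝒟.
2. For any probability measure ν on 𝒟, the eigenvalues λ_1 ≥ … ≥ λ_f of ∫xxᵀdν satisfy λ_j ≤ 2e²m/j².
3. W ≤ √f (1 + 2e ln(f/k)).

We keep the sampling and output rules of VSBAI and change only its number of rounds. Sample each p_i exactly r times, compute the least-squares estimate μ̂, and return ℱ = O_{ε/2}(μ̂).

**Theorem 4.2.** Under Assumption 1, and for a sufficiently large absolute constant C, this algorithm is (ε,δ)-PAC whenever

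$$r\ge C\sigma^2\varepsilon^{-2}\big(W^2+L^2\ln(2/\delta)\big).$$

**Corollary 4.3.** With suprema taken over all models of dimension f,

$$\sup N_m^{\rm vol}\asymp\frac{\sigma^2}{\varepsilon^2}\Big(f^2\ln^2\frac{2f}k+\frac{f^2}k\ln\frac1\delta\Big),\qquad
\sup N_m\ge c\,\frac{\sigma^2}{\varepsilon^2}\Big(f^2+\frac{f^2}k\ln\frac1\delta\Big).$$

## 5 UNIVARIATE POLYNOMIAL REWARDS

Polynomial models admit a smaller width bound, whatever the shape of the decision set. The proof is in Appendix D.

**Proposition 5.1.** In every polynomial model, maximal-volume points satisfy W² ≤ C(f/k) ln(2k).

Combining this with Theorems 3.1 and 4.2 gives the exact order.

**Corollary 5.2.** With suprema taken over all polynomial models of dimension f,

$$\sup N_m\asymp\sup N_m^{\rm vol}\asymp\frac{\sigma^2}{\varepsilon^2}\,\frac{f^2}{k}\ln\frac k\delta .$$

## 6 CONCLUSION

We have found the worst-case cost of sampling at few decisions for univariate polynomials, and for maximal-volume spanners in general models. Whether other points remove the factor ln²(2f/k) in every model remains open. Our results concern samples only, and we make no claim about the cost of computing the points.

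## A PROOF OF THEOREM 3.1

We first record a change-of-measure inequality for many alternatives that may depend on the history. In it, the algorithm is run under Assumption 2 on reward functions that need not belong to the model.

**Lemma A.1.** Let b be uniform on a finite set ℬ, and let u_b be the mean reward function on a finite decision set. Suppose an algorithm with Eτ < ∞ produces a history h and an estimate b̂(h) with P(b̂ ≠ b) ≤ δ′. For each b, let 𝒮_b be a family of disjoint sets of decisions. Let 𝒩(b,h) ⊆ ℬ∖{b} have the following properties.

1. It is empty unless b̂(h) = b.
2. Its elements b′ can be assigned distinct sets S ∈ 𝒮_b and numbers z ∈ [−Δ,Δ] such that u_b − u_{b′} = z·1_S at every decision sampled in h.

If n = E|𝒩(b,h)| ≥ 5δ′, then Eτ ≥ σ²n ln(n/δ′)/(2Δ²).

**Proof.** Let Λ_{b,b′} be the log-likelihood ratio of the history under b against b′. Changing measure and using property 1 gives

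$$E\sum_{b'\in\mathcal N}e^{-\Lambda_{b,b'}}\le\frac1{|\mathcal B|}\sum_{b'}\sum_{b\ne b'}P_{b'}(\hat b=b)\le\delta'.$$

By Jensen's inequality, E Σ_{b′∈𝒩} Λ_{b,b′} ≥ n ln(n/δ′).

Let T_S count the samples taken in S, and let M_S be the sum of their noise terms. Property 2 gives

$$\Lambda_{b,b'}=\frac{z^2T_S}{2\sigma^2}+\frac{zM_S}{\sigma^2}\le\frac{\Delta^2T_S}{2\sigma^2}+\frac12+\frac{\Delta^2M_S^2}{2\sigma^4}.$$

Optional stopping gives E_b M_S² = σ²E_b T_S for each fixed S. Since the sets in 𝒮_b are disjoint, we obtain n ln(n/δ′) ≤ n/2 + Δ²Eτ/σ². Finally, ln(n/δ′) ≥ 1. □

**Proof of Theorem 3.1.** Suppose first that f/k < 2·10⁶. Take 𝒟 = {1, …, f}, on which every function belongs to the model. For b ∈ {0,1}^{f−1}, set u_b(i) = −2εb_i for i < f, and u_b(f) = 0. A correct output identifies b. When b̂ = b, let 𝒩 consist of all one-bit changes of b. Lemma A.1, with singleton sets, Δ = 2ε and n ≥ (1−δ)(f−1), gives Eτ ≥ cσ²ε⁻²f ln(f/δ). This suffices in the present case.

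Now suppose f/k ≥ 2·10⁶. Put K = 2k and q = ⌊f/K⌋ ≥ 10⁶. Choose q_1, …, q_K ∈ {q, q+1} with sum f. For small ρ > 0, let ρ_j = ρ^{1/q_j}, and let 𝒟 consist of the f+K points

$$s_{ji}=j+\rho_j\cos(i\pi/q_j),\qquad 1\le j\le K,\quad 0\le i\le q_j .$$

We call the points with a given j a cluster, and index functions on 𝒟 by (j,i).

*Step 1: the limiting model.* Set a_{ji} = 1/q_j for i ∈ {0,q_j}, and a_{ji} = 2/q_j otherwise. In each cluster, these weights sum to one over even i and also over odd i. Define the f-dimensional space

$$V=\Big\{u:\ \sum_i(-1)^ia_{ji}u_{ji}=0\ \text{ for every }j\Big\}.$$

For 0 ≤ d < q_j, consider the polynomial

$$\psi_{jd}(s)=\Big(\frac{s-j}{\rho_j}\Big)^d\prod_{l\ne j}\Big(\frac{s-l}{j-l}\Big)^{q_l},$$

which has degree at most f−1. As ρ → 0, its value at s_{ji} tends to cos^d(iπ/q_j). On every other cluster its values are O(ρρ_j^{−d}) = O(ρ_j), and so tend to zero.

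These f limiting vectors are linearly independent. They lie in V by the discrete orthogonality of cosines, and hence form a basis of V.

Omit any one point from each cluster. An element of V is determined by its values at the remaining f points, so the limiting interpolation matrix is invertible. Consequently, the polynomial of degree less than f that interpolates a given u ∈ V at those points converges to u on all f+K points as ρ → 0.

*Step 2: the hard rewards.* For an array of bits b = (b_{ji}), define

$$B_{j,0}=\sum_{i\text{ even}}a_{ji}b_{ji},\qquad B_{j,1}=\sum_{i\text{ odd}}a_{ji}b_{ji}.$$

Call cluster j *admissible* if both sums lie in [1/4,3/4], and *central* if both lie in [1/3,2/3]. Let ℬ be the set of arrays whose clusters are all admissible. For b ∈ ℬ, put

$$u_b(s_{ji})=\begin{cases}-8\varepsilon\,b_{ji}B_{j,1},& i\text{ even},\\ -8\varepsilon\,b_{ji}B_{j,0},& i\text{ odd}.\end{cases}$$

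The even and odd weighted sums of u_b in cluster j both equal −8εB_{j,0}B_{j,1}, so u_b ∈ V. The function u_b is zero where the bit is 0, and at most −2ε where the bit is 1. Both bits occur in every cluster.

Omit one point with bit 1 from each cluster, and let g_b interpolate u_b at the others. Since ℬ is finite, Step 1 lets us fix ρ so that, for every b,

$$\max_{\mathcal D}|g_b-u_b|\le\gamma\varepsilon,\qquad\text{where }\gamma^2=\frac{\delta^3}{2f^2\ln(k/\delta)} .$$

This choice does not depend on ε or σ. For g_b, the maximizers and the ε-optimal decisions are both exactly the points with bit 0. A correct output therefore identifies b.

Take an m-point PAC algorithm, and let T be its largest expected stopping time under the g_b. We may assume T ≤ σ²ε⁻²f² ln(k/δ). Truncate the algorithm at time H = ⌊2T/δ⌋, which raises its error probability by at most δ/2. By Pinsker's inequality, the laws of the truncated history under g_b and u_b are within total variation distance

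$$\sqrt{H\gamma^2\varepsilon^2/(4\sigma^2)}\le\delta/2 .$$

Under u_b, the truncated algorithm thus identifies b with error probability at most δ′ = 2δ ≤ 1/10. Its expected stopping time is at most T + Hδ/2 ≤ 2T. From now on we use this algorithm and the rewards u_b, with b uniform on ℬ.

*Step 3: many clusters contain an unsampled point.* For independent fair bits, each B_{j,p} has mean 1/2 and variance at most 1/(2q). By Chebyshev's inequality, a cluster fails to be central with probability at most 36/q. The same bound holds after conditioning on admissibility, which is an event of probability at least 1/2.

Divide each cluster into four classes: {0}, {q_j}, the remaining even indices, and the remaining odd indices. Given the number of ones in each class, the bits are arranged uniformly and independently within the classes. The reward at a point depends only on its own bit and these counts.

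We may therefore generate the experiment as follows. Draw an array uniformly from ℬ, and list its bits class by class. Whenever a new point is sampled, give it the next unused bit in the list of its class. At termination, distribute the unused bits uniformly among the unsampled points of their classes. This gives the correct joint law of b and h, because in both descriptions each new bit is drawn without replacement given the counts.

If the unused bits of some list are not all equal, then b̂ = b has conditional probability at most 1/2. This situation therefore has probability at most 2δ′. Let ℰ be the event that b̂ = b and the unused bits of every list are all equal. Then P(ℰ) ≥ 1 − 3δ′ ≥ 0.7.

Let R be the length of the final constant run of a list. For fair bits, P(R ≥ r) ≤ 2^{1−r}, so ER² ≤ 6. Conditioning on admissibility at most doubles this. Let Z_j be 2 plus the final run lengths of the two long lists of cluster j. Then EZ_j² ≤ 3(4+12+12) = 84. On ℰ, cluster j has at most Z_j unsampled points.

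Let 𝒢 be the set of central clusters with an unsampled point if b̂ = b, and let 𝒢 be empty otherwise. Put n = E|𝒢|. At least f+K−m > k points are unsampled, so

$$k\,1_{\mathcal E}\le\sum_{j\in\mathcal G}Z_j+\sum_{j\text{ not central}}Z_j .$$

Taking expectations and applying the Cauchy–Schwarz inequality gives

$$0.7k\le\sqrt{84Kn}+K\sqrt{84\cdot36/q}\le\sqrt{168kn}+0.2k .$$

Hence n ≥ k/672.

We also have n ≥ 1/2. For k ≥ 336 this follows from the last bound. For k < 336, all clusters are central with probability at least 1 − 36K/q ≥ 0.8. When that event and ℰ both occur, 𝒢 is nonempty.

*Step 4: change of measure.* For each j ∈ 𝒢, flip the bit at the first unsampled point of cluster j, leaving all other bits unchanged. Let 𝒩(b,h) be the resulting set of |𝒢| arrays. They belong to ℬ, because the cluster is central and 2/q ≤ 1/12.

Apart from the flipped point, such a flip changes the reward only at points of cluster j that have the opposite parity and bit 1. It changes all these rewards by the same amount, of magnitude at most Δ = 16ε/q.

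Lemma A.1 applies, with 𝒮_b consisting of the sets of points that have bit 1, a given cluster and a given parity. It yields

$$2T\ge\frac{\sigma^2q^2}{512\,\varepsilon^2}\,n\ln\frac n{2\delta}.$$

Since n ≥ max{1/2, k/672}, we have ln(n/(2δ)) ≥ ln(k/δ)/6. Also q ≥ f/(4k). The theorem follows. □

## B PROOF OF THEOREM 3.2

Both parts use the following form of Assouad's argument. For a sign vector ξ, write ξ^I for ξ with coordinate I reversed.

**Lemma B.1.** Suppose Assumption 2 holds and 𝒟 is finite. Let (w_I) be a probability vector. Suppose there are decisions v_ξ and parameters μ_ξ, indexed by sign vectors, such that

$$g_{\mu_\xi}(v_{\xi'})=2\varepsilon\sum_Iw_I\xi_I\xi'_I,$$

and such that all other decisions have reward less than ε under every μ_ξ. Suppose a PAC algorithm samples only decisions s satisfying

$$\sum_Iw_I\big(g_{\mu_\xi}(s)-g_{\mu_{\xi^I}}(s)\big)^2\le\kappa\varepsilon^2\quad\text{for all }\xi .$$

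Then max_ξ E_ξ τ ≥ σ²/(4κε²).

**Proof.** Let ξ̂ index the first decision of the form v_{ξ′} in the output, with an arbitrary choice if there is none. Under μ_ξ the optimal reward is 2ε. Hence Σw_Iξ_Iξ̂_I ≥ 1/2 with probability at least 1−δ, and the expectation of this sum is at least 1/4.

Average over uniform ξ, pairing ξ with ξ^I. The inequalities of Pinsker and Jensen give

$$\frac14\le\operatorname{avg}_\xi\sum_Iw_I\,{\rm TV}(P_\xi,P_{\xi^I})\le\Big(\frac12\operatorname{avg}_\xi\sum_Iw_I\,{\rm KL}(P_\xi,P_{\xi^I})\Big)^{1/2}\le\Big(\frac{\kappa\varepsilon^2\max_\xi E_\xi\tau}{4\sigma^2}\Big)^{1/2}.$$

Rearranging proves the lemma. □

**Proof of Theorem 3.2.** For the first part, apply Lemma B.1 with v_ξ = ξ, μ_ξ = 2εξ/f, w_I = 1/f and κ = 16/f². This also proves the second part when f/k < 2·10⁶. We assume below that f/k ≥ 2·10⁶.

*Step 1: the model.* Put q = ⌊f/(2k)⌋, J = ⌊log₂(f/(2k))⌋ and n = k2^J, so that f/4 < n ≤ f/2. Write ℝ^f = ℝ^{(k−1)q} ⊕ ℝ^{f′}, and note that f′ ≥ n. We take φ to be the identity on 𝒟 = 𝒟₁ ∪ 𝒟₂, with one part in each summand.

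Split the coordinates of the first summand into k−1 groups of size q. For each group, 𝒟₁ contains the q unit vectors and their sum.

In the second summand, for l = 0, …, J−1, partition the first n coordinates into k2^l consecutive blocks of equal size. For a block I at level l, put ν_I = k2^l. Let h_I equal 1 on the first half of I, −1 on its second half, and 0 elsewhere. These vectors are orthogonal. The set 𝒟₂ consists of the f′ unit vectors and all vectors

$$v_\xi=\frac1{50}\sum_I\nu_I^{-1/2}\xi_Ih_I,\qquad \xi_I\in\{-1,1\}.$$

They satisfy |v_ξ|² ≤ 2n/(2500k) ≤ R², where R² = f/(2500k) ≥ 1.

*Step 2: small minors.* We claim that every t×t minor of a matrix with rows of the form v_ξ has magnitude at most (17/50)^t.

We may assume that its columns i_1 < … < i_t are at most n. Keep the first column in each level-zero block, and assign that block to it. Replace every other column by its difference from the preceding original column, and assign to it the smallest block containing both indices. The determinant is unchanged.

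Summing a geometric series shows that a column assigned to I has entries of magnitude at most (7/50)ν_I^{−1/2}. Only one consecutive pair of indices can straddle the midpoint of a given block. Thus at most k + k(2^{l+1}−1) = 2k2^l columns are assigned to levels up to l. It follows that the a-th smallest of the assigned values ν_I is at least a/2. Hadamard's inequality bounds the minor by

$$t^{t/2}(7/50)^t(2^t/t!)^{1/2}\le(7\sqrt{2e}/50)^t\le(17/50)^t .$$

*Step 3: maximal-volume points include no v_ξ.* A system of m points with nonzero determinant has (k−1)q+u points in 𝒟₁ and f′+t points in 𝒟₂, where u, t ≥ 0 and u+t = k−1. Its determinant is a product of two factors, one for each summand.

The points in 𝒟₁ contain a basis of determinant ±1. In that basis, every element of 𝒟₁ has squared norm at most q. The first factor is therefore at most (q+1)^u.

For the second factor, let X be the matrix whose a rows are the chosen vectors v_ξ. Let S be the set of coordinates whose unit vectors were not chosen, and let d count the extra copies of chosen unit vectors. Counting points gives a+d = |S|+t. Each extra copy at most doubles the determinant. Writing X_U for the columns of X indexed by U, we find that the second factor is at most

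$$2^d\det\big(\operatorname{diag}(1_{S^c})+X^TX\big)=2^d\sum_{U\supseteq S}\det(X_U^TX_U).$$

Only sets with |U| ≤ a contribute, and these have |U∖S| ≤ t. Fischer's inequality gives

$$\det(X_U^TX_U)\le\det(X_S^TX_S)\det(X_{U\setminus S}^TX_{U\setminus S}).$$

By Step 2 and the Cauchy–Binet formula, det(X_SᵀX_S) ≤ 2^a(17/50)^{2|S|}. The principal minors of XᵀX of order i sum to at most (tr XᵀX)^i/i! ≤ (aR²)^i/i!. The second factor is thus at most

$$2^d\,2^a(17/50)^{2|S|}\,e^aR^{2t}\le\big(6\,(17/50)^2\big)^{|S|}(6R^2)^t .$$

Here 6(17/50)² < 1 and 6R² < q+1. Hence the full determinant is strictly less than (q+1)^{k−1} unless |S| = t = 0, in which case a = 0.

On the other hand, all of 𝒟₁ together with the f′ unit vectors is a system of m points with determinant (q+1)^{k−1}. So no system of maximal-volume points contains a vector v_ξ.

*Step 4: the lower bound.* Put

$$\mu_\xi=\frac{100\,\varepsilon}{nJ}\sum_I\nu_I^{1/2}\xi_Ih_I,\qquad w_I=\frac1{J\nu_I}.$$

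The weights sum to one, and orthogonality gives μ_ξᵀv_{ξ′} = 2εΣw_Iξ_Iξ′_I. Decisions in 𝒟₁ have reward zero. A unit vector has reward at most 250ε/(J√n) < ε.

A coordinate belongs to at most one block at each level. Every maximal-volume point therefore satisfies the sampling hypothesis of Lemma B.1 with κ = (200/(nJ))². The lemma gives N_m^vol ≥ cσ²n²J²/ε², as required. □

## C PROOFS OF THE RESULTS IN SECTION 4

**Proof of Proposition 4.1.** Work with the vectors x(s). In these coordinates the chosen points have Σx(p_i)x(p_i)ᵀ = I, and every system of m points has determinant at most one.

Append j further decisions s_1, …, s_j. By the Cauchy–Binet formula, the average determinant of an m-point subsystem is the full determinant multiplied by $\binom mf/\binom{m+j}f$. Therefore

$$\det\Big(I+\sum_{a=1}^jx(s_a)x(s_a)^T\Big)\le\frac{\binom{m+j}f}{\binom mf}=\prod_{t=1}^j\frac{m+t}{k-1+t}. \tag{2}$$

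For j = 1 this reads 1 + |x(s)|² ≤ (m+1)/k, which is the first assertion.

For j ≤ f, the right side of (2) is at most (2m)^j/j!. The left side is at least the Gram determinant of x(s_1), …, x(s_j). Draw these decisions independently from ν. The expected Gram determinant is j! times the j-th elementary symmetric polynomial in λ_1, …, λ_f, and so is at least j!λ_j^j. Thus λ_j^j ≤ (2m)^j/(j!)². The inequality j! ≥ (j/e)^j gives the second assertion.

For the third, it suffices to bound the expected maximum over an arbitrary finite subset of 𝒟. Let ν be the law of a maximizer of |x(s)ᵀG| over that subset. Expand the inner product in an eigenbasis of ∫xxᵀdν, and apply the Cauchy–Schwarz inequality to each term. This bounds the expected maximum by Σ_j √λ_j. Since Σλ_j ≤ f/k and m ≤ 2f,

$$\sum_j\sqrt{\lambda_j}\le\sqrt{k\cdot f/k}+e\sqrt{2m}\sum_{j=k+1}^f\frac1j\le\sqrt f\,\big(1+2e\ln(f/k)\big).\qquad\square$$

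**Proof of Theorem 4.2.** We use Talagrand's comparison inequality in its tail form [Vershynin, 2018, Section 8.6]. Suppose E exp(vᵀZ) ≤ exp(|v|²/2) for all v, and let the set T lie in the ball of radius L about the origin. Then, with probability at least 1−δ,

$$\sup_{x\in T}|x^TZ|\le C\Big(E\sup_{x\in T}|x^TG|+L\sqrt{\ln(2/\delta)}\Big).$$

Let η̄_i be the average of the r noise terms at p_i. The least-squares error is

$$g_{\hat\mu}(s)-g_\mu(s)=\frac\sigma{\sqrt r}\,x(s)^TZ,\qquad Z=\frac{\sqrt r}\sigma\sum_i\bar\eta_i\,x(p_i).$$

Assumption 1 and Σx(p_i)x(p_i)ᵀ = I show that Z satisfies the hypothesis above. For the stated r, we therefore have max|g_μ̂ − g_μ| ≤ ε/4 with probability at least 1−δ. On that event, O_{ε/2}(μ̂) contains every maximizer of g_μ and is contained in O_ε(μ). □

**Proof of Corollary 4.3.** The algorithm takes mr ≤ 2fr samples, and rounding r up costs only a constant factor because ε ≤ σ. Proposition 4.1 and Theorem 4.2 give the upper bound. Theorems 3.1 and 3.2 give the lower bounds, since a supremum that dominates two quantities dominates their average. □

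## D PROOF OF PROPOSITION 5.1

We need a packing bound for a two-parameter family of vectors. The proof is the sampling argument of Dudley [1978].

**Lemma D.1.** Fix v, z ∈ ℝ^f and a nonzero F ∈ [0,∞)^f. Consider R vectors, each having coordinates v_i/(α+βz_i) for some real α and β that make all denominators nonzero. Clip the i-th coordinate of each vector to [−F_i,F_i]. If the clipped vectors have pairwise distances at least θ|F|, where 0 < θ ≤ 1, then R ≤ Cθ⁻⁸.

**Proof.** Assume R ≥ 2. Draw i with probability F_i²/|F|², then draw t uniformly from (−F_i,F_i), and test whether coordinate i exceeds t. Two vectors whose clipped versions differ by d give different answers with probability

$$\sum_i\frac{F_i|d_i|}{2|F|^2}\ge\frac{|d|^2}{4|F|^2}\ge\frac{\theta^2}4 .$$

By a union bound, some n = ⌈8θ⁻² ln R⌉ tests distinguish all R vectors.

The answer to a test is determined by the signs of α+βz_i and v_i − t(α+βz_i). These are affine functions of (α,β), and 2n affine functions on the plane have at most 9n² sign patterns. Hence R ≤ 9n² ≤ Cθ⁻⁴√R. □

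**Proof of Proposition 5.1.** The measure Σδ_{p_i} has at least f distinct atoms. Gaussian quadrature provides distinct real nodes z_1, …, z_f and positive weights w_i that integrate all polynomials of degree at most 2f−2 exactly as this measure does. Thus A = Σw_iφ(z_i)φ(z_i)ᵀ, and the vectors √w_i x(z_i) form an orthonormal basis. The nodes need not lie in 𝒟.

Let ω(s) = Π(s−z_i). By Lagrange interpolation, the coordinates of x(s) in this basis are

$$x_i(s)=\frac{\omega(s)}{\sqrt{w_i}\,\omega'(z_i)\,(s-z_i)} .$$

For s outside the nodes, this has the form in Lemma D.1, with v_i = 1/(√w_i ω′(z_i)), α = s/ω(s) and β = −1/ω(s). At a node, x(s) is a limit of such vectors.

Fix 0 < r ≤ 2L, and suppose x(s_1), …, x(s_R) are at pairwise distances greater than r. Apply Proposition 4.1 to the uniform measure on s_1, …, s_R. Put j = min{f, ⌈64e²m/r²⌉}, and let Π be the projection onto the top j eigenvectors. Then

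$$\frac1R\sum_a|x(s_a)-\Pi x(s_a)|^2=\sum_{i>j}\lambda_i\le r^2/32 .$$

So at least R/2 of the vectors are within r/4 of their projections.

Let e_i denote the basis vectors, and set F_i = L|Πe_i|. Then |F|² = L²j, and every Πx(s) with s ∈ 𝒟 lies in the box with sides [−F_i,F_i]. Clipping is the nearest-point map onto this box, so it moves each of the selected vectors by at most r/4. The clipped vectors are therefore more than r/2 apart. This remains true after slightly perturbing any s_a that is a node.

Apply Lemma D.1 with θ = r/(2L√j). Since L² ≤ m and j ≤ Cm/r², it gives R ≤ C(m/r²)⁸.

Let R(r) be the largest possible R. Dudley's entropy bound [Vershynin, 2018, Section 8.1] states that W ≤ C(L + ∫₀^{2L} √(ln R(r)) dr). Because m/L² ≤ 2k,

$$W\le CL+C\int_0^{2L}\sqrt{1+\ln(2k)+\ln(2L/r)}\;dr\le CL\sqrt{\ln(2k)} .$$

Substituting L² = f/k proves the proposition. □
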